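# THE WORST CASE OF SVM AND DWD FOR MARKOV SEQUENCES CLASSIFIED USING OCCURRENCES OF WORDS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linear classifiers based on occurrences of words are often fitted using support vector machines (SVM) or distance weighted discrimination (DWD). A published theorem asserts that both are Bayes risk consistent when the Bayes boundary is linear in these occurrences, as it is for Markov chains. We show that this is false, and we find the largest possible failure at small Bayes risk. Consider two Markov chains with positive probabilities and Bayes risk $\Delta$. With words longer than their orders, unconstrained coefficients and a vanishing penalty, the limiting misclassification probability of either method is at most $(1+o(1))\Delta\log(1/\Delta)/\log\log(1/\Delta)$ as $\Delta\to0$. First order chains, depending on $\Delta$ and on the sequence length, attain this bound with the same constant. They do so simultaneously for all word lengths up to a fraction, depending on $\Delta$, of the sequence length. For SVM, four letters suffice to attain half of the bound. We also determine which smooth convex Lipschitz losses stay within a constant factor of the Bayes risk for all such pairs of chains.

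*Key words and phrases:* Bayes risk, distance weighted discrimination, Fisher consistency, lower bound, Markov models, support vector machine, word frequency.

## 1. Introduction

A common way to classify character sequences is to count the words of a given length and fit a linear classifier to the counts (see, e.g., Leslie, Eskin, and Noble (2002)). Dutta, Chaudhuri, and Ghosh (2014) noted that the Bayes classifier has this form under Markov models. Their Theorem 3 states that SVM and DWD, with a cross-validated word length, attain the Bayes risk whenever the Bayes boundary is linear in the occurrences of words. We begin with two examples in which SVM does not.

In the first, a sequence records two tosses of a coin, and only words of length one are used. The probability of heads is $1/2$ in class 1 and $1/3$ in class 2, and the priors are $1/3$ and $2/3$. In units of $1/108$, the joint probabilities of 0, 1 and 2 heads are $P=(9,18,9)$ for class 1 and $Q=(32,32,8)$ for class 2. The Bayes rule is linear, with risk $35/108$. The vector $\nu=(8,20,8)\le Q$ has the same total and mean as $P$. So the hinge risk of an affine function $f$ of the count is at least $\sum\{P(1-f)+\nu(1+f)\}=72$ units, with equality only for $f\equiv-1$. The error of SVM therefore tends to $36/108$.

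This loss is small, and longer words remove it. As a second example, consider DNA sequences whose first letter nearly always reveals the class. Later in the sequence come a few widely spaced transitions, each giving weaker evidence. When the first letter is uninformative, the Bayes rule uses these transitions. Very rarely, however, a long series of them contradicts a correct first letter. We shall see that this possibility can make SVM ignore the transitions altogether, even with very long words, and that its error can then be an arbitrarily large multiple of the Bayes risk.

The proof of the published theorem appeals to Fisher consistency (see Lin (2002); Qiao et al. (2010)). That property concerns minimization over all functions (see also Bartlett, Jordan, and McAuliffe (2006)), and it is known not to carry over to linear functions. Long and Servedio (2010) showed this under random label noise. Ben-David et al. (2012) showed that the minimizer of a convex risk can have error near one while the best linear rule has error near zero. Awasthi et al. (2015) proved inconsistency of the hinge loss for uniform features with bounded noise, and Cheng and Duchi (2025) studied inconsistency under slightly misspecified losses. For regular feature distributions and arbitrary noise, Frei, Cao, and Gu (2021) and Ji et al. (2022) obtained upper and lower bounds of roughly square root order in the best linear error.

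We borrow from this literature the idea that rare, badly misclassified points can control a convex criterion. Here, however, neither the noise nor the features can be placed freely. The log odds are exactly linear, the features are word counts of Markov chains, and the statistician may lengthen the words. To our knowledge, the worst case has not been determined even under the first of these restrictions alone.

In Section 2, we give a bound that replaces the consistency statement. In Section 3, we show that it cannot be improved asymptotically. Section 4 treats other losses, and Section 5 contains concluding remarks. The proofs are collected in the Appendix.

## 2. An Upper Bound Under Markov Models

Let $G_1$ and $G_2$ be distributions on sequences of length $d$ over a finite alphabet, with positive priors $\pi_1$ and $\pi_2$. Write $P=\pi_1G_1$, $Q=\pi_2G_2$ and $L=\log(P/Q)$. The Bayes risk is $\Delta_B=\sum_{\mathbf x}\min\{P(\mathbf x),Q(\mathbf x)\}$. We speak of a *Markov pair of order $K$* if both distributions are Markov of order at most $K$ with stationary transition probabilities (t.p.), and all initial probabilities (i.p.) and t.p. are positive.

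Let $\mathbf T_{\mathbf x}(k)$ list the indicators of the initial $(k-1)$-word of $\mathbf x$ (omitted if $k=1$) and the frequencies of its $k$-words. A *$k$-score* is a function $f(\mathbf x)=\boldsymbol\gamma\mathbf T_{\mathbf x}(k)$, and it assigns $\mathbf x$ to class 1 if $f(\mathbf x)\ge0$. The following observation is from Section 2 of Dutta, Chaudhuri, and Ghosh (2014).

**Fact 1:** *For a Markov pair of order $K$, $L$ is a $k$-score whenever $K<k\le d$.*

For a loss $\ell$, define
$$R(f)=\sum_{\mathbf x}\{P(\mathbf x)\ell(f(\mathbf x))+Q(\mathbf x)\ell(-f(\mathbf x))\}.$$
SVM uses the hinge loss $\ell(z)=(1-z)_+$. DWD uses $\ell(z)=2-z$ for $z\le1$ and $\ell(z)=1/z$ for $z>1$.

The training sample has $n_j$ independent sequences from $G_j$, where $n=n_1+n_2\to\infty$ and $n_j/n\to\pi_j$. The fitted score minimizes the average training loss plus $\lambda_n\|\boldsymbol\gamma\|^2$ over $\|\boldsymbol\gamma\|\le r$, where $0\le\lambda_n\to0$ and $0<r\le\infty$. The version of DWD with constant $C_0$ and $\|\boldsymbol\gamma\|\le1$ corresponds, after rescaling, to $r=\sqrt{C_0}$ and $\lambda_n=0$. Let $\Delta_n(k)$ be the misclassification probability of the fitted $k$-score, given the training sample, and put
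$$g(\Delta)=\Delta\,\frac{\log(1/\Delta)}{\log\log(1/\Delta)}.$$

**Theorem 1.** *Consider SVM or DWD with $r=\infty$, a Markov pair of order $K$, and $K<k\le d$. Almost surely, $\rho=\limsup_n\Delta_n(k)/\Delta_B$ satisfies*
$$(\rho-1)\log\rho\le\log\frac{1-\Delta_B}{\Delta_B}.$$
*In particular, $\limsup_n\Delta_n(k)\le(1+o(1))g(\Delta_B)$ as $\Delta_B\to0$, uniformly in the alphabet, the pair, $d$ and $k$.*

For instance, if $\Delta_B=0.01$, the limiting error is below $0.043$. The proof uses the Markov assumption only through Fact 1.

## 3. Markov Models That Attain the Bound

A lower bound must allow for a word length chosen from the data. For a given loss and radius $r$, we say that *error $t$ is forced at Bayes risk $\Delta$ on $s$ letters* if the following holds for some $c>0$. For every sufficiently large $d$, there is a first order Markov pair on $s$ letters with $\Delta_B\le\Delta$ and
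$$\liminf_{n\to\infty}\ \min_{1\le k\le cd}\Delta_n(k)\ge t\quad\text{almost surely}.$$
The constant $c$ may depend on $t$ and $\Delta$, but not on $d$.

**Theorem 2.** *Fix $0<\eta<1/2$, and let $r=\infty$. For all sufficiently small $\Delta$, the following errors are forced at Bayes risk $\Delta$, with equal priors.*

(a) *For SVM, error $(1/2-\eta)g(\Delta)$ on four letters.*

(b) *For SVM, error $(1-\eta)g(\Delta)$ on a number of letters that depends only on $\eta$.*

(c) *For DWD, error $(1-\eta)g(\Delta)$ on eighteen letters.*

*For each finite $r$, the errors in* (b) *and* (c) *are forced on an alphabet whose size may also depend on $\Delta$ and $r$.*

Thus, for $r=\infty$ and words longer than the Markov order, the worst limiting error of either method over Markov pairs with $\Delta_B\le\Delta$ is $(1+o(1))g(\Delta)$.

Since $g(\Delta)/\Delta\to\infty$, Theorem 3 of Dutta, Chaudhuri, and Ghosh (2014) fails for both methods, with or without its norm constraint. Indeed, if cross-validation searches $1\le k\le\bar k$ with $2\le\bar k\le cd$, the hypothesis of that theorem holds by Fact 1. Our lower bound passes to the unconditional misclassification probability by Fatou's lemma.

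The range $k\le cd$ has the largest possible order in $d$. At $k=d$ every function is a score, and both unconstrained methods are consistent.

The rate has a simple explanation in the second example of Section 1. A weak signal must have error probability of about $1/N$, or less, to reduce the Bayes risk by a factor $N$. A series of $N$ wrong signals then has probability about $N^{-N}$. Such a series affects the fit as long as this probability exceeds $\Delta$, and solving $N^{-N}=\Delta$ gives $N\sim g(\Delta)/\Delta$.

## 4. Other Linear Classifiers

Call a loss *smooth* if it is nonnegative, nonincreasing, convex, Lipschitz and continuously differentiable, with $\ell'(0)<0$. The DWD loss is smooth. The log odds that a smooth loss associates with the score $z$ are
$$\Lambda(z)=\log\frac{\ell'(-z)}{\ell'(z)}\in[-\infty,\infty]$$
(see, e.g., Reid and Williamson (2010)). If $\Lambda$ is linear, as it is for logistic regression, then a multiple of $L$ minimizes $R$ pointwise, and consistency is well known (see, e.g., Buzas (2023)). The next theorem says how much nonlinearity can be allowed if a constant multiple of the Bayes risk is acceptable.

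**Theorem 3.** *For a smooth loss and $r=\infty$, the following are equivalent.*

(i) *There is a constant $M$ such that $\limsup_n\Delta_n(k)\le M\Delta_B$ almost surely, for every Markov pair on any finite alphabet, of any order $K$, and all $K<k\le d$.*

(ii) *$\sup_z|\Lambda(z)-az|<\infty$ for some $a>0$.*

*If* (ii) *fails, then for every $M$ there is a $\Delta>0$ such that error $M\Delta$ is forced at Bayes risk $\Delta$ on some finite alphabet.*

Rounding the corner of the hinge loss therefore does not give a constant factor guarantee, since $\Lambda$ is infinite wherever the loss vanishes. For DWD, $\Lambda(z)=2\log z$ when $z>1$, and (ii) fails again. Replacing the tail $1/z$ by $e^{1-z}$ gives $|\Lambda(z)-z|\le1$, and hence a constant factor guarantee.

## 5. Concluding Remarks

A linear Bayes boundary does not make SVM or DWD consistent, even under a correct Markov model. For unconstrained fits with words longer than the Markov order, their worst ratio to the Bayes risk is asymptotically $\log(1/\Delta_B)/\log\log(1/\Delta_B)$. Our examples do not contradict the results of Dutta, Chaudhuri, and Ghosh (2014) for Markov likelihoods or regression depth.

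The extremal chains depend on $d$ and mix slowly, and all limits are taken with the training sample growing first. We have not determined the worst case for rapidly mixing chains or for penalties that do not vanish. For SVM on four letters, our results locate the best constant only between $1/2$ and $1$.

## Appendix: Proofs and Mathematical Details

Throughout, $\ell$ is the hinge loss or a smooth loss. For a smooth loss, put $\psi=-\ell'$. Convexity and nonnegativity give
$$R(f)\ge|\ell'(0)|\sum\min(P,Q)\,|f|.\tag{A.1}$$
So the set $\mathcal M$ of minimizers of $R$ among the permitted $k$-scores is nonempty and compact. Let $D(f)$ be the sum of $|P-Q|$ over $\{f(P-Q)<0\}$, and let $\bar D(f)$ be the sum over $\{f(P-Q)\le0\}$.

For a Markov pair, each of the finitely many sequences has positive probability in both classes. By the strong law, the ratio of the average training loss to $R(f)$ tends to one uniformly in $f$. Since $\lambda_n\to0$, the risk of the fitted score tends to the minimum, and by (A.1) its distance from $\mathcal M$ tends to zero. Hence, almost surely,
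$$\Delta_B+\min_{\mathcal M}D\le\liminf_n\Delta_n(k)\le\limsup_n\Delta_n(k)\le\Delta_B+\max_{\mathcal M}\bar D.\tag{A.2}$$

We also use the first order condition for a minimum. If $f$ minimizes $R$ over a linear space of scores on a finite set, there are $\mu\in-P\,\partial\ell(f)$ and $\nu\in-Q\,\partial\ell(-f)$, chosen pointwise, such that
$$\sum(\mu-\nu)h=0\quad\text{for every score }h.\tag{A.3}$$

**Proof of Theorem 1.** Take $f\in\mathcal M$. For both losses, $0\le\mu\le P$ and $0\le\nu\le Q$. Further, $\mu=P$ where $f\le0$, and $\nu=Q$ where $f\ge0$. Therefore $(\mu-\nu)L\ge|P-Q||L|$ where $fL\le0$, and $(\mu-\nu)L\ge-\min(P,Q)|L|$ everywhere. By Fact 1, we can take $h=L$ in (A.3), which gives
$$\sum_{fL\le0}|P-Q||L|\le\sum\min(P,Q)|L|.$$
Apply Jensen's inequality to each side, with weights $\min(P,Q)/\Delta_B$. Concavity of the logarithm bounds the right side above by $\Delta_B\log\{(1-\Delta_B)/\Delta_B\}$. Convexity of $y\log(1+y)$, applied to $y=I(fL\le0)|P-Q|/\min(P,Q)$, bounds the left side below by $\bar D(f)\log\{1+\bar D(f)/\Delta_B\}$. The theorem now follows from (A.2). ∎

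### Networks

A *network* is a finite directed graph, with parallel edges allowed, that has a source with no incoming edges and a sink with no outgoing edges. A *route* is a walk from the source to the sink, and every edge is required to lie on a route. Each edge carries two positive weights, one for each class. At every inner vertex, the outgoing weights of each class sum to one. The network is *normalized* if all the weights leaving the source together sum to one.

The products of the weights along a route $x$ are $P(x)$ and $Q(x)$. Route lengths have exponential tails. A *score* assigns a value to each edge and adds these values along the route. We define $R$ and the Bayes risk with routes in place of sequences. Minimizers exist by (A.1).

A route is *spoiled* if $f(x)\{P(x)-Q(x)\}<0$ for every minimizer $f$. Let $\mathcal E$ be the sum of $|P-Q|$ over the spoiled routes. The first lemma turns a network into a Markov pair for which long words do not help.

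**Lemma 1.** *If a normalized network has Bayes risk less than $\Delta$ and $\mathcal E>t$, then error $t$ is forced at Bayes risk $\Delta$ on a finite alphabet, with the same priors. If $r=\infty$, one letter for each edge and one for each vertex other than the source suffice.*

**Proof.** *The chains.* Give each vertex other than the source its own letter, and each edge its own string of $b$ distinct letters. Spell a route by writing, for each edge in turn, its string followed by a run of the letter of its end vertex. Runs at inner vertices have independent geometric lengths with mean $\tau$, and the run at the sink is infinite. Cut the result at length $d$. In each class, this is a first order Markov chain.

To make the probabilities positive, mix the i.p. and each row of the t.p. with the uniform distribution, giving the latter weight $d^{-3}$. Each new law dominates $1-d^{-2}$ times the old one. Primes denote quantities computed under the new laws.

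Let $f^*$ be a network minimizer, with edge values $\gamma^*_e$. For each of the $b$ letters of $e$, take the $k$-word that starts there and continues along the string of $e$ and then along the following run. Give this word the coefficient $\gamma_e^*/b$. The resulting $k$-score $\tilde f$ has coefficients of squared norm $\sum_e(\gamma_e^*)^2/b$. Take $b=1$ if $r=\infty$, and otherwise take $b$ so large that $\tilde f$ is permitted.

Consider any sequence of triples $(d,\tau,k)$ with $k/\tau\to0$ and $\tau/d\to0$. For each, let $f$ minimize $R'$ among the permitted $k$-scores. We show that eventually $\Delta_B'\le\Delta$ and $D'(f)\ge t$. It follows that, for some $c_1>0$, these inequalities hold whenever $k\le c_1\tau$ and $\tau\le c_1d$. Taking $\tau=c_1d$ and $c=c_1^2$, and using (A.2), then proves the lemma.

*Passing to the limit.* Under the old laws, let $\mathcal G$ be the event that the sink is reached by position $d-k$ and all runs have length at least $k$. Its probability tends to one. On $\mathcal G$ the sequence determines the route, so $\Delta_B'\le\Delta$ eventually.

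Also $\tilde f=f^*$ on $\mathcal G$. Moreover, $|\tilde f|$ is at most a constant times the route length on spelled sequences, and it is $O(d)$ on all sequences. Hence
$$R'(f)\le R'(\tilde f)\le R(f^*)+o(1).\tag{A.4}$$

On $\mathcal G$, a window of length $k$ either lies inside a run or meets the passage along exactly one edge. The words meeting that passage are determined by the edge, and the initial word is determined by the first edge. The length of the last run is $d$ minus all the other lengths. So, on $\mathcal G$,
$$f=f_0(x)+\sum_vt_vH_v^\tau,$$
where $f_0$ is a network score, $v$ ranges over the inner vertices, and $\tau H_v^\tau$ is the total length of the runs at $v$.

Couple the geometric lengths with exponential variables so that $H^\tau_v\to H_v$ in $L^1$. Here $H_v$ is a sum of independent standard exponentials, one for each of the $N_v(x)$ visits to $v$. Write $w=(f_0,(t_v))$ and $f_w=f_0+\sum t_vH_v$, and let $\tilde R(w)$ be the risk of $f_w$. Since $\ell$ is nonnegative and Lipschitz,
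$$R'(f)\ge\tilde R(w)-o(1)(1+\|w\|).$$
As in (A.1), $\tilde R$ dominates a norm of $w$, because $f_w=0$ almost surely only if $w=0$. By (A.4), $w$ stays bounded, and each of its limit points satisfies $\tilde R(w)\le R(f^*)$.

*Signs in the limit.* Fix such a limit point. For a vector $u$ with positive entries, define the network score $f^u=f_0+\sum t_vu_vN_v$. In both classes, $E(f_w\mid x)=f^{\mathbf 1}(x)$. Jensen's inequality gives $\tilde R(w)\ge R(f^{\mathbf 1})\ge R(f^*)$, so equality holds throughout.

Consequently, for each route $x$, the convex function $P(x)\ell(z)+Q(x)\ell(-z)$ is affine on the conditional range of $f_w$. This range is the interval of all values $f^u(x)$. Thus $R(f^u)$ is affine in $u$. It has a minimum at the interior point $\mathbf 1$, so it is constant, and every $f^u$ is a minimizer. Hence $f_w(P-Q)<0$ almost surely on every spoiled route.

Along the chosen subsequence, $f\to f_w$ in probability. Given the route, the run lengths have the same law in both classes, so $\liminf D(f)\ge\mathcal E$. Finally, $D(f)=\sum_{f>0}(Q-P)_++\sum_{f<0}(P-Q)_+$ changes by $O(d^{-2})$ when the old laws are replaced by the new ones. ∎

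The next lemma reproduces a finite logistic model inside a network.

**Lemma 2.** *Let $v_1,\ldots,v_J\in\mathbb Z^m$ carry positive weights $(p_j,q_j)$ with $\log(p_j/q_j)=\vartheta\cdot v_j$ for some $\vartheta$. Put $\varphi_j(z)=p_j\ell(z)+q_j\ell(-z)$ and $\Phi(\gamma)=\sum_j\varphi_j(\gamma\cdot v_j)$. Suppose that $p_1>q_1$ and that $\gamma\cdot v_1<0$ at every minimizer of $\Phi$. Then, for every $\eta>0$, there is a network with finitely many routes, not necessarily normalized, such that*
$$\mathcal E\ge4(p_1-q_1),\qquad \Delta_B\le4\sum_j\min(p_j,q_j)+\eta.$$
*For the hinge loss, it also satisfies $\min R\le4\min\Phi+\eta$.*

**Proof.** *The network.* Choose $L_*$ so that $\varphi_*(z)=e^{L_*}\ell(z)+\ell(-z)$ has a unique minimizer $z_*$. For the hinge loss, any $L_*\ne0$ will do. For a smooth loss, the minimizers form the interval $\Lambda^{-1}(L_*)$, which is a single point for all but countably many $L_*$.

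Add one coordinate, with $\vartheta_{m+1}=L_*$. Add the unit vector $e_{m+1}$ to the list, with weights $\eta_0(e^{L_*},1)$ for a small $\eta_0>0$. Then add the negative of every listed point, with its two weights interchanged. From now on, $j$ indexes this enlarged list. Its objective is $\Phi_1=2\Phi+2\eta_0\varphi_*(\gamma_{m+1})$. By symmetry and convexity, allowing an intercept lowers neither of these two terms.

Let the integer $n_0$ exceed all coordinates of the $v_j$ in absolute value. For an $(m+1)\times2n_0$ array $u$ with entries $\pm1/2$, let $v(u)$ be its vector of row sums. Put $F_j=\{u:v(u)=v_j\}$.

Routes are triples $(j,i,u)$. Parallel edges from the source to a single vertex select $j$. Three edges then select one of three disjoint tracks $i\in\{+,-,0\}$. Each track is a series of pairs of parallel edges, which select the entries of $u$. The scores are exactly the functions $\alpha_j+h_i(u)$ with each $h_i$ affine. In particular,
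$$\zeta=\sum_{l=1}^{m+1}(2n_0+1)^l\{v_l(u)-v_{jl}\}$$
is an integer valued score, and it vanishes exactly when $u\in F_j$.

With $b_\pm=1$, $b_0=\eta_0$, $L_\pm=\pm\vartheta\cdot v(u)$ and $L_0=L_*$, set
$$P=\frac{b_i\sqrt{p_jq_j}}{|F_j|}\,e^{T\zeta+L_i/2},\qquad Q=\frac{b_i\sqrt{p_jq_j}}{|F_j|}\,e^{-T\zeta-L_i/2}.$$
Each is a product of positive edge factors. To obtain a network, multiply the factor of each edge by $Z(\text{end})/Z(\text{start})$. Here $Z$ is the total weight, in the class concerned, of the paths from a vertex to the sink, except that $Z=1$ at the source. This leaves $P$ and $Q$ unchanged.

*Minimizers on $\{\zeta=0\}$.* Let $R^\circ$ be the part of $R$ that comes from $\{\zeta=0\}$. It does not depend on $T$. On this set, track $+$ spreads $(p_j,q_j)$ evenly over $F_j$, and track $-$ spreads $(q_j,p_j)$.

The mean of an affine function $h$ over $F_j$ is $\bar h(v_j)$ for an affine function $\bar h$. By convexity, tracks $+$ and $-$ together contribute at least
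$$\sum_j\{\varphi_j(\alpha_j+\bar h_+(v_j))+\varphi_j(-\alpha_j-\bar h_-(v_j))\}\ge2\sum_j\varphi_j\Big(\frac{\bar h_+(v_j)-\bar h_-(v_j)}2\Big)\ge2\min\Phi_1.$$
This bound and the pointwise minimum on track 0 are attained together by $\alpha_j=0$, $h_\pm=\pm\gamma\cdot v(u)$ and $h_0=z_*$, where $\gamma$ minimizes $\Phi_1$. So every minimizer of $R^\circ$ has $\alpha_j=z_*-h_0(u)$ for $u\in F_j$.

Within $\{\zeta=0\}$, its values on track $\pm$ are therefore $\pm\tilde h_\pm(u)$, where $\tilde h_\pm$ is an affine function of $u$ alone. Each of these two tracks now contributes at least $\min\Phi_1$, and hence exactly that amount. This forces each $\tilde h_\pm$ to equal $z_*$ on $\{v(u)=e_{m+1}\}$ and $-z_*$ on $\{v(u)=-e_{m+1}\}$.

Every row of such an array contains both signs. Interchanging entries shows that the coefficients of $\tilde h_\pm$ are constant within rows. Replacing $u$ by $-u$ shows that there is no intercept. Thus $\tilde h_\pm=\gamma^\pm\cdot v(u)$, where both $\gamma^\pm$ minimize $\Phi_1$.

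It follows that every minimizer of $R^\circ$ has $f(P-Q)<0$ on the routes with $\zeta=0$ that belong to $v_1$ or its mirror image and use track $+$ or $-$. The sum of $|P-Q|$ over these routes is $4(p_1-q_1)$.

*Letting $T\to\infty$.* Let $f_T$ be any minimizer of $R$. Since $\ell$ is Lipschitz, $\mu=O(e^{-T})$ on $\{\zeta<0\}$ and $\nu=O(e^{-T})$ on $\{\zeta>0\}$. Taking $h=\zeta$ in (A.3) gives
$$\sum_{\zeta>0}\mu|\zeta|+\sum_{\zeta<0}\nu|\zeta|=\sum_{\zeta<0}\mu|\zeta|+\sum_{\zeta>0}\nu|\zeta|=O(e^{-T}).$$
So $\mu+\nu=O(e^{-T})$ wherever $\zeta\ne0$.

Regard $R^\circ$ as a function on the fixed space of restrictions of scores to $\{\zeta=0\}$. By (A.3), it has a subgradient of norm $O(e^{-T})$ at $f_T$. Hence $R^\circ(f_T)\le\min R^\circ+O(e^{-T})(1+\|f_T\|)$, with the norm taken in that space. By (A.1), the restriction of $f_T$ approaches the compact set of minimizers of $R^\circ$. For large $T$, the routes found above are therefore spoiled.

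In terms of the original list, the Bayes risk is $4\sum\min(p_j,q_j)+O(\eta_0)+O(e^{-T})$. For the hinge loss, add a large fixed multiple of $\zeta$ to a minimizer of $R^\circ$. The resulting score has risk $4\min\Phi+O(\eta_0)+O(e^{-T})$. It remains to take $\eta_0$ small and then $T$ large. ∎

**Proof of Theorem 2.** Fix $0<\theta<1$. Put $\kappa=\theta\Delta/2$ and
$$\xi=\log\frac1\kappa,\qquad\epsilon=\frac1{\log\xi},\qquad\delta=\frac{\epsilon^2}{\xi},\qquad N=\Big\lfloor\frac{(1-\epsilon)\xi}{\log\{1/(\epsilon\delta)\}}\Big\rfloor.$$
All limits below are as $\Delta\to0$. We have $N\sim\xi/\log\xi$, and
$$2N\kappa\sim\theta g(\Delta),\qquad N\delta\to0,\qquad(\epsilon\delta)^N\ge\kappa\,e^{\xi/\log\xi}.\tag{A.5}$$
Each network below has Bayes risk at most $(2+o(1))\kappa$, which is eventually less than $\Delta$.

A *loop* $\mathcal L(p,q)$ has two vertices, A and C. Two edges, marked $+1$ and $-1$, lead from A to C. Class 1 takes the mark $-1$ with probability $q$, and class 2 takes the mark $+1$ with probability $q$. From C, both classes return to A with probability $p$, and otherwise take an exit edge.

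*The network for SVM.* Start with a fixed base network that has finitely many routes, weights $P_0$ and $Q_0$, and minimum hinge risk $R_0$. Let $W_0$ be the sum of $P_0$ over the routes where all minimizers are negative, plus the sum of $Q_0$ over those where all are positive.

Multiply the source weights of the base by $\sigma=2\theta N\kappa/R_0$. Identify its sink with vertex A of $\mathcal L(\epsilon,\delta)$, whose exit leads to a new sink. Add two edges from the source to C, with weights $(m_1,\kappa)$ and $(\kappa,m_2)$. Choose $m_1$ and $m_2$ so that each class has total mass $1/2$. Then $m_1,m_2\to1/2$.

Let $N_\pm$ count the marks $\pm1$ on a route. The number of returns is determined by the number of marks and the point of entry. So every score equals $f_0+U$ on routes through the base, and $\beta_j+U$ on routes through the $j$th added edge. Here $f_0$ is a base score and $U=\gamma_+N_++\gamma_-N_-$. Put
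$$\omega=\max(\gamma_+,\gamma_-,0)-\min(\gamma_+,\gamma_-,0).$$

On routes through the base, the class means of $U$ differ by at most $2y$, where $y=\omega/\{2(1-\epsilon)\}$. Let $f_1$ be $f_0$ plus the average of these two means. By Jensen's inequality, these routes contribute at least
$$\sigma\sum\{P_0(1-y-f_1)_++Q_0(1-y+f_1)_+\}\ge\sigma(1-y)R_0.$$
The last step follows by rescaling $f_1$ if $y<1$, and it is trivial otherwise.

After an added edge, consider three outcomes: no marks, exactly $N$ marks all equal to $+1$, and exactly $N$ marks all equal to $-1$. By (A.5), each has probability at least $\kappa/\min(m_1,m_2)$ in both classes. The extreme values of $U$ on these outcomes satisfy $U_{\max}-U_{\min}=N\omega$. Write $E_j$ for expectation in class $j$ after an added edge. Routes through the added edges contribute at least
$$\kappa\{(1-\beta_1-U_{\min})+(1+\beta_1+E_2U)+(1-\beta_2-E_1U)+(1+\beta_2+U_{\max})\}.$$
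This is at least $4\kappa+(N-1)\kappa\omega$, since the mean number of marks is $\epsilon/(1-\epsilon)\le1$. Altogether,
$$R(f)\ge\sigma R_0+4\kappa+\kappa\omega\Big(N-1-\frac{\theta N}{1-\epsilon}\Big).$$

The bracket is eventually positive. The value $\sigma R_0+4\kappa$ is attained with $U=0$, $\beta_1=1$, $\beta_2=-1$ and a base minimizer $f_0$. So every minimizer has $U=0$, and its $f_0$ is a base minimizer.

A base route counted in $W_0$, followed by a single mark opposite to the sign of $f_0$, is therefore spoiled once $\delta$ is small. This gives
$$\mathcal E\ge(1-o(1))\sigma W_0=(\theta^2W_0/R_0-o(1))\,g(\Delta).\tag{A.6}$$
The rule that trusts an added edge when there is one, and otherwise trusts the first mark, has error $2\kappa+O(\sigma\delta)=(2+o(1))\kappa$.

*Part* (a). Let the base be a single edge with weights $(1,2)$. Its unique minimizer is $-1$, so $R_0=2$ and $W_0=1$.

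Spell the two vertices of the loop by A and C, and the sink by T. Spell both the edge marked $+1$ and the source edge $(m_1,\kappa)$ by G. Give all other edges the empty string. Both edges spelled G end at C, so this is a first order chain on four letters.

On $\mathcal G$, the sequence still determines the route, and $k$-scores have the form found in Lemma 1. The minimizer $f^*$ is $1$ if the first letter is G, and $-1$ otherwise. This is a bounded $k$-score for every $k\ge2$, so it can serve as $\tilde f$. The proof of Lemma 1 thus applies for $2\le k\le cd$.

For $k=1$, compare the sequences $\mathrm{GC}^i\mathrm A^j\mathrm C^l\mathrm T\cdots$ in class 1 with $\mathrm C^i\mathrm A^j\mathrm{GC}^l\mathrm T\cdots$ in class 2. They have the same letter counts. Their routes have masses $m_1\epsilon\delta(1-\epsilon)$ and $m_2\epsilon\delta(1-\epsilon)$, and their run lengths have the same law. So, for small $\tau/d$ and large $d$, every rule based on letter counts has error at least $\epsilon\delta/4>g(\Delta)$. Taking $\theta$ near one in (A.6) proves (a).

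*Part* (b). By (A.6) and Lemma 1, it suffices to find bases with $W_0/R_0$ arbitrarily close to one. For an integer $M\ge2$, take
$$v_1=(1,0),\quad v_2=(0,2),\quad v_3=(-M,1),\quad\vartheta=(1,M+1)\log M,\quad q_1=q_2=q_3=1/M.$$
Then $p_1=p_3=1$ and $p_2=M^{2M+1}$. The values $z_j=\gamma\cdot v_j$ are subject only to $z_1=(z_2-2z_3)/(2M)$.

For $j=2,3$, we have $\varphi_j(z)\ge\varphi_j(1)+|z-1|/M$. The convex function $\varphi_1$ has slope $-(1-1/M)$ at $-1/(2M)$. Hence $\Phi$ has the unique minimizer $z_2=z_3=1$, $z_1=-1/(2M)$, and $\min\Phi\le1+6/M$.

Lemma 2, with tolerance $1/M$, gives a base with $W_0\ge\mathcal E\ge4-4/M$ and $R_0\le4+25/M$. Choose $M$ and $\theta$ in terms of $\eta$. The graph then depends only on $\eta$, and (b) follows.

*Part* (c). Let the exit of $\mathcal L_1=\mathcal L(1-\xi^{-2},\epsilon)$ lead to vertex A of $\mathcal L_2=\mathcal L(\epsilon,\delta)$, whose exit leads to the sink. Three source edges lead to vertex A of $\mathcal L_1$, with weights $(m_1,\epsilon\kappa)$, $(\epsilon\kappa,m_1)$ and $(m_0,m_0)$. We call the last one neutral. Two source edges lead to vertex A of $\mathcal L_2$, with weights $(m_2,\kappa)$ and $(\kappa,m_2)$. Here
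$$m_0=\theta N\kappa\xi^2/\epsilon,\qquad m_2=\xi^{-10},$$
and $m_1\to1/2$ is determined by normalization. There are thirteen edges and five vertices other than the source, which gives eighteen letters.

Let $V_i$ be the sum of the marks in one passage through $\mathcal L_i$ in class 1. These variables are independent and have positive means. Also $EV_1\sim\xi^2$, $EV_1^2\le2\xi^4$ and $E|V_2|\le1/(1-\epsilon)$.

The first loop produces exactly $t$ marks with probability at most $\xi^{-2}$. Their sum is nonpositive with probability at most $(2\sqrt\epsilon)^t$. It is negative with probability at most $\sqrt\epsilon(2\sqrt\epsilon)^t$, and with probability exactly $\epsilon$ if $t=1$. Summing over $t$ gives
$$m_0\Pr(V_1<0)\le m_0E(-V_1)_+\le(\theta+o(1))N\kappa,\qquad E\{|V_1|I(V_1<-\xi)\}=o(\kappa).\tag{A.7}$$

To bound the Bayes risk, trust the source edge unless it is neutral. In that case, use the first mark of $\mathcal L_2$ if $\mathcal L_1$ produced at most $\log\xi$ marks, and otherwise use the majority of the marks of $\mathcal L_1$. Since $m_0\xi^{-2}=O(\xi\kappa)$, the error is at most
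$$2\kappa+2\epsilon\kappa+2m_0\xi^{-2}\Big\{\delta\log\xi+\sum_{t>\log\xi}(2\sqrt\epsilon)^t\Big\}=(2+o(1))\kappa.$$

Reversing all marks and interchanging the paired source edges interchanges $P$ and $Q$. By convexity, there is a minimizer that changes sign under this operation. It has values $\pm\alpha_i$ on the marked edges of $\mathcal L_i$, values $\pm\beta_i$ on the paired source edges into $\mathcal L_i$, and zero elsewhere. With $U=\alpha_1V_1+\alpha_2V_2$, half of its risk is
$$\begin{aligned}\Psi={}&m_1E\ell(\beta_1+U)+\epsilon\kappa E\ell(U-\beta_1)+m_0E\ell(U)\\&+m_2E\ell(\beta_2+\alpha_2V_2)+\kappa E\ell(\alpha_2V_2-\beta_2).\end{aligned}$$
All partial derivatives of $\Psi$ vanish at this minimizer. Recall that $\psi(z)=1$ for $z\le1$ and $\psi(z)=z^{-2}$ for $z>1$. The derivatives in $\beta_1$ and $\beta_2$ give
$$m_1E\psi(\beta_1+U)\le\epsilon\kappa,\qquad m_2E\psi(\beta_2+\alpha_2V_2)=\kappa E\psi(\alpha_2V_2-\beta_2)\le\kappa.\tag{A.8}$$

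Each term of $-\partial\Psi/\partial\alpha_i$ is a positive multiple of some $E\{\psi(\cdot)V_i\}$. We number these terms as in $\Psi$. If $\alpha_i\le0$, then $\psi(\cdot)$ is positive and nondecreasing in $V_i$. Chebyshev's association inequality would then make every term positive. So $\alpha_1,\alpha_2>0$, and the same inequality gives $E\{\psi(\cdot)V_i\}\le E\psi(\cdot)\,EV_i$.

Put $\alpha_0=\xi^{-4}\kappa^{-1/2}$. We show that $\alpha_2\le\alpha_0$ and $\alpha_1>2\alpha_0$ for small $\Delta$.

Suppose first that $\alpha_2>\alpha_0$. By (A.5), $m_2\Pr(V_2=-N)\ge m_2(\epsilon\delta)^N>\kappa$. So (A.8) forces $\psi(\beta_2-N\alpha_2)<1$, and hence $\beta_2>N\alpha_2$. Then $E\psi(\alpha_2V_2-\beta_2)\ge\Pr(V_2\le N)\to1$. On $\{V_2>-N\}$, we have $m_2\psi(\beta_2+\alpha_2V_2)\le m_2\alpha_0^{-2}=\kappa\xi^{-2}$. The equality in (A.8) therefore yields
$$m_2E\{\psi(\beta_2+\alpha_2V_2)I(V_2\le-N)\}\ge(1-o(1))\kappa.$$
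So the fourth term of $-\partial\Psi/\partial\alpha_2$ is at most $-(1-o(1))N\kappa$. The first, second and fifth terms are bounded above by $O(\kappa)$, using (A.8) for the first. Since $U>\alpha_0$ when $V_1\ge0$ and $V_2>0$, the third term is at most
$$m_0\{\Pr(V_1<0)+\alpha_0^{-2}\}E|V_2|\le(\theta+o(1))N\kappa.$$
The sum is negative, a contradiction. Thus $\alpha_2\le\alpha_0$.

Suppose next that $\alpha_1\le2\alpha_0$. Then $E|U|=O(\xi^{-2}\kappa^{-1/2})$, so $|U|\le\kappa^{-1/2}$ with probability tending to one. If $\beta_1<\kappa^{-1/2}$, then $m_1E\psi(\beta_1+U)\ge(1/8-o(1))\kappa$, contrary to (A.8). Hence $\beta_1\ge\kappa^{-1/2}$, and $\psi(U-\beta_1)=1$ with probability tending to one.

By the Cauchy–Schwarz inequality, the second term of $-\partial\Psi/\partial\alpha_1$ is then $(1+o(1))\epsilon\kappa\xi^2$. By (A.7) and (A.8), the first term is at least $-\xi\epsilon\kappa-o(\kappa)$, and the third is at least $-N\kappa$. The sum is positive, again a contradiction. Thus $\alpha_1>2\alpha_0$.

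Now let $x$ be the route that takes the neutral edge, a single mark $-1$ in $\mathcal L_1$, and a single mark $+1$ in $\mathcal L_2$. Then $P(x)\sim\theta N\kappa$ and $Q(x)/P(x)\sim\delta/\epsilon\to0$, while $f(x)=\alpha_2-\alpha_1<-1$. The function $P(x)\ell(z)+Q(x)\ell(-z)$ is strictly convex for $z<-1$, so all minimizers take this same value at $x$.

Thus $x$ and its mirror image are spoiled, and $\mathcal E\ge(\theta^2-o(1))g(\Delta)$. Taking $\theta$ near one and applying Lemma 1 proves (c). Lemma 1 also gives the assertion for finite $r$. ∎

**Proof of Theorem 3.** Suppose that $|\Lambda(z)-az|\le B$ for all $z$. Take $f\in\mathcal M$, and use $h=L-af$ in (A.3). Since $\log(\mu/\nu)=L-\Lambda(f)$, we have $|h-\log(\mu/\nu)|\le B$.

A term $(\mu-\nu)h$ can be negative only if both $|h|$ and $|\log(\mu/\nu)|$ are at most $B$. It is then at least $-Be^B\|\psi\|_\infty\min(P,Q)$. Where $fL\le0$ and $|L|\ge1$, monotonicity of $\psi$ shows that the term is at least $\psi(0)|P-Q|$. Where $|L|<1$, we have $|P-Q|\le(e-1)\min(P,Q)$. Hence
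$$\bar D(f)\le\Big\{e-1+\frac{Be^B\|\psi\|_\infty}{\psi(0)}\Big\}\Delta_B,$$
and (i) follows from (A.2).

Now suppose that (ii) fails. The function $\Lambda$ is odd, and it tends to infinity at infinity because $\psi$ tends to zero there. We claim that $\Lambda(z_2)+\Lambda(z_3)+\Lambda(z_4)$ is unbounded above over the triples with $z_2+z_3+z_4=0$ and all three terms finite.

If $\Lambda$ is finite everywhere, this follows from oddness and the theorem of Hyers (1941): a continuous function on $\mathbb R$ with $\sup_{y,z}|\Lambda(y+z)-\Lambda(y)-\Lambda(z)|<\infty$ is within a bounded distance of a linear function. Otherwise, let $z_2$ increase to the first zero of $\psi$, and take $z_3=z_4=-z_2/2$.

Given an integer $M\ge2$, continuity now provides a triple with $\sum z_j<0$ and $\sum\Lambda(z_j)\ge M\log M+3$, all terms being finite. In $\mathbb Z^3$, take $v_1=(1,1,1)$ and, for $j=2,3,4$,
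$$v_j=Me_{j-1},\qquad p_j=\frac{\psi(0)}{M\psi(z_j)},\qquad q_j=\frac{e\,\psi(0)}{M\psi(-z_j)}.$$
The equations $\vartheta\cdot v_j=\log(p_j/q_j)=\Lambda(z_j)-1$ determine $\vartheta$. Put $p_1=1$ and $q_1=e^{-\vartheta\cdot v_1}\le1/M$. For $j\ge2$, we have $\min(p_j,q_j)\le e/M$ and $M\varphi_j'(z_j)=(e-1)\psi(0)>\psi(0)$.

At a minimizer of $\Phi$, we have $M\varphi_j'(\gamma\cdot v_j)=-\varphi_1'(\gamma\cdot v_1)$ for $j\ge2$. If $\gamma\cdot v_1\ge0$, the right side is at most $\psi(0)$. Then $\gamma\cdot v_j<z_j$ for each such $j$, and so $M\gamma\cdot v_1<\sum z_j<0$, a contradiction.

Lemma 2 therefore applies. With tolerance $1/M$, it gives a network with $\mathcal E\ge2$ and Bayes risk less than $38/M$. Normalization preserves the ratio of these quantities, and $M$ is arbitrary. Lemma 1 now yields the last assertion of the theorem, and with it the failure of (i). ∎

## References

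Awasthi, P., Balcan, M.-F., Haghtalab, N. and Urner, R. (2015). Efficient learning of linear separators under bounded noise. *Proc. 28th Conf. Learning Theory*. arXiv:1503.03594.

Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101**, 138-156.

Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. *Proc. 29th Int. Conf. Mach. Learn.* arXiv:1206.6442.

Buzas, J. (2023). An analysis of loss functions for binary classification and regression. arXiv:2301.07638.

Cheng, C. and Duchi, J. (2025). Some robustness properties of label cleaning. arXiv:2509.11379.

Dutta, S., Chaudhuri, P. and Ghosh, A. K. (2014). Linear discriminant analysis of character sequences using occurrences of words. *Statist. Sinica* **24**, 493-514.

Frei, S., Cao, Y. and Gu, Q. (2021). Agnostic learning of halfspaces with gradient descent via soft margins. *Proc. 38th Int. Conf. Mach. Learn.* arXiv:2010.00539.

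Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* **27**, 222-224.

Ji, Z., Ahn, K., Awasthi, P., Kale, S. and Karp, S. (2022). Agnostic learnability of halfspaces via logistic loss. *Proc. 39th Int. Conf. Mach. Learn.* arXiv:2201.13419.

Leslie, C., Eskin, E. and Noble, W. S. (2002). The spectrum kernel: a string kernel for SVM protein classification. *Proc. Pacific Symp. Biocomputing*, 564-575.

Lin, Y. (2002). Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery* **6**, 259-275.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* **78**, 287-304.

Qiao, X., Zhang, H. H., Liu, Y., Todd, M. J. and Marron, J. S. (2010). Weighted distance weighted discrimination and its asymptotic properties. *J. Amer. Statist. Assoc.* **105**, 401-414.

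Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *J. Mach. Learn. Res.* **11**, 2387-2422.
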